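# Private Sparse Aggregation with Secret Keys and Colluding Clients: The One-Round Tradeoff up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the aggregation of sparse local models by an untrusted server. Each of $n$ clients holds a $k$-sparse vector in $\{0,\ldots,q\}^d$ and sends one $b$-bit message. The server estimates the average under $\ell_1$ distortion, with a fixed failure probability of at most $1/10$. The participants may hold arbitrarily correlated secret keys. The messages must be $(\varepsilon,\eta)$-differentially private against a computationally unbounded server that colludes with a constant fraction of the clients.

Up to logarithmic factors in the distortion and the message length, we show that the least distortion is
$$
\min\left\{kq,\ qd\sqrt{\frac{k}{n\Phi}\Big(1+\frac{d}{n\min\{\varepsilon,\varepsilon^2\}}\Big)}\right\},
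\qquad
\Phi=\min\Big\{be^{\varepsilon},\ \frac{bd}{k},\ b+\frac{\varepsilon d}{k}\Big\}.
$$
This holds for every $q$ and every $\varepsilon>0$, provided that $k\le d/2$, $nk/d$ exceeds a constant, $0<\eta\le\min\{1,\varepsilon^2\}/d^2$, and $\Phi$ is at most a small constant times $d/\ln(ek)$. In this range, a scheme that ignores sparsity is nearly optimal when $\varepsilon\le1$. The converse rests on a new Fisher information inequality, which we prove by turning a private encoder into a streaming algorithm with $b$ bits of memory.

## I. Introduction

Sparsity is a principal means of saving communication in federated learning and federated analytics. A client with few nonzero entries can describe its model by listing their positions. These positions, however, are often the most sensitive part of the data, such as the words a user typed or the places a user visited. This paper asks how much of the saving survives when the server is not trusted.

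Without privacy, the benefit of sparsity is well documented. Huang et al. [3] gave order-optimal bounds for squared error. Fan, Ye, and Yeung [1] formulated sparse aggregation under $\ell_1$ distortion and proposed a covering scheme that keeps a subset of the nonzero entries. Ye and Fan [2] proved that randomized covering is first-order optimal for binary vectors when $n,k$ are fixed and $d\to\infty$. Since covering discloses the retained entries, [1] also combines it with sketching, at a higher cost. That work suggests that some increase is unavoidable and leaves the privacy of such schemes open.

Known private tradeoffs depend on how the clients are allowed to randomize. Under local differential privacy, they randomize independently given public coins [4]–[6]. Other results assume a trusted server or shuffler [7]. Secret keys remove the need for that trust, through masking [8] or correlated noise [9], [10]. Communication lower bounds with keys are known for schemes that meet a secure aggregation requirement [11], [12], and the converse in [9] concerns Gaussian noise with linear decoding. These results do not exclude a scheme that combines a short nonlinear description of the support with suitable keys.

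In this paper, we allow arbitrary keys, encoders, and decoders in one round, and we require privacy against the server together with a constant fraction of the clients. Under the parameter conditions stated in the abstract, we determine the tradeoff up to logarithmic factors for all $\varepsilon>0$. On the achievability side, we give a masked sketching scheme and a masked covering scheme. On the converse side, we show that the better of the two is nearly optimal. For $\varepsilon\le1$, the factor $d/k$ that sparsity saves in the nonprivate problem is lost, however the keys are designed.

Section II defines the model, Section III collects the tools we use, and Section IV states the result. Sections V and VI prove achievability and the converse. Section VII discusses what remains open.

We write $[m]=\{1,\ldots,m\}$, and $x(j)$ is the $j$-th entry of $x$. Message lengths are in bits and $\log$ has base $2$. Entropy, mutual information, and the divergence $\mathrm{KL}$ are in nats. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and $(z)^+=\max\{z,0\}$. Throughout, $\bar\varepsilon=\min\{\varepsilon,\varepsilon^2\}$.

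## II. Problem Formulation

As in [1], client $i\in[n]$ holds a vector $X_i$ in
$$\mathcal X_{d,k,q}=\{x\in\{0,\ldots,q\}^d:\|x\|_0\le k\},$$
and the server wants $U=\frac1n\sum_iX_i$.

Before the data arrive, the server receives a key $K_0$ and client $i$ receives a key $K_i$. The tuple $K=(K_0,\ldots,K_n)$ is independent of the data. Its joint distribution and its length are unrestricted, and it includes all public and private coins. Client $i$ sends
$$M_i=\mathcal E_i(X_i,K_i)\in\{0,1\}^b,\qquad b\ge1,$$
so the total communication cost is $nb$. The server outputs $\hat U=\mathcal D(K_0,M_1,\ldots,M_n)$. A scheme is *$(D,\delta)$-accurate* if, for every choice of inputs,
$$\Pr(\|\hat U-U\|_1\le D)\ge1-\delta .$$
The estimate $\hat U=0$ always achieves $D=kq$.

Two distributions are *$(\varepsilon,\eta)$-indistinguishable* if each assigns to every event at most $e^\varepsilon$ times the probability assigned by the other, plus $\eta$ [13]. A channel is *$(\varepsilon,\eta)$-private* if any two inputs give indistinguishable outputs. The *view* of a coalition $B\subseteq[n]$ is
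$$\big(K_0,\ (K_j)_{j\in B},\ M_1,\ldots,M_n\big).$$
A scheme is *$(\varepsilon,\eta,t)$-private* if the following holds whenever $|B|\le t$ and $i\notin B$: any two input tuples that differ only at client $i$ give $(\varepsilon,\eta)$-indistinguishable views.

**Remark 1.** We do not adopt the assumption $d\gg nk$ of [1]. The lower bound below is already of the trivial order $kq$ when $nk$ is a constant multiple of $d$. The regime of interest is therefore the one in which supports overlap.

## III. Preliminary and Background

**Masking:** We use additive masks as in secure aggregation [8], with the noise placed in the keys. Suppose that the clients in a group hold elements $z_i$ of a finite abelian group, and let $N$ be independent noise. Client $i$ gets an independent uniform pad $O_i$ and sends $z_i+O_i$. The server gets the key $\sum_iO_i-N$ and recovers $\sum_iz_i+N$.

The message $z_i+O_i$ is uniform and independent of $z_i$, $N$, and the other clients' variables. The server's key equals
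$$(z_i+O_i)-(z_i+N)+\sum_{j\ne i}O_j .$$
Hence the view of any coalition without $i$ can be simulated from $z_i+N$ and the public coins. The scheme is thus $(\varepsilon,\eta,n-1)$-private whenever each channel $X_i\mapsto z_i+N$ is $(\varepsilon,\eta)$-private given the public coins.

**Gaussian Noise and Frames:** Add independent $\mathcal N(0,\sigma^2)$ noise to the entries of two vectors at distance at most $\Delta$, and put $\rho=\Delta^2/(2\sigma^2)$. The results are $(\rho+2\sqrt{\rho\ln(1/\eta)},\eta)$-indistinguishable [14]. For $\eta\le1/4$, the choice
$$\sigma^2=8\Delta^2\ln(1/\eta)/\bar\varepsilon\tag{1}$$
therefore gives $(\varepsilon,\eta)$-indistinguishability.

We also use Kashin's representation [15]. There is an absolute constant $c_0$ such that, for every $d$, some $d\times2d$ matrix $A$ with orthonormal rows represents every $x\in\mathbb R^d$ as $x=Ay$ with $\|y\|_\infty\le c_0\|x\|/\sqrt d$.

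**Sparse Recovery:** For a prime $Q>d$, a vector in $\mathbb F_Q^d$ with at most $w$ nonzero entries is determined by $2w$ Reed–Solomon parity checks [16]. To bound support sizes, we use the following Chernoff bound [17]. A sum of independent indicators with mean $\mu$ is at least $w$ with probability at most $2^{-w}$ whenever $w\ge6\mu$.

**Information and Estimation:** Barnes, Han, and Özgür [18] bound the Fisher information in a $b$-bit message. The bound is linear in $b$ for sub-Gaussian scores, but the information can be exponential in $b$ for categorical data. This gap is the advantage of sparsity that our converse must address.

We use the I-MMSE identity [19]. If $\theta$ is a bounded random vector and $Y_s=\sqrt s\,\theta+N$, where $N$ is standard Gaussian and independent of $(\theta,V)$, then
$$I(\theta;Y_\tau\mid V)=\frac12\int_0^\tau\mathbb E\big\|\theta-\mathbb E[\theta\mid V,Y_s]\big\|^2\,ds.\tag{2}$$
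Finally, $\mathrm{KL}(P'\|P)=\mathbb E_Pf(dP'/dP)$ for $f(r)=r\ln r-r+1$. Elementary calculus gives
$$0\le f(r)\le(r-1)^2,\qquad r\,\mathbf 1(r\ge e^2)\le f(r),\qquad(\min\{r,e^2\}-1)^2\le2e^2f(r).\tag{3}$$

## IV. Main Results

Define
$$\Phi=\min\Big\{be^\varepsilon,\ \frac{bd}k,\ b+\frac{\varepsilon d}k\Big\},\qquad D_0=qd\sqrt{\frac{k}{n\Phi}\Big(1+\frac d{n\bar\varepsilon}\Big)},\qquad\lambda=\ln\frac{nd}\eta .$$
One may read $\Phi$ as the number of coordinates on which a client can effectively report. Note that $\Phi\ge b$.

**Theorem 1.** *Fix $\gamma\in(0,1]$ and $\delta\in(0,1/10]$. There are $c_1,c_2>0$, depending only on $\gamma$ and $\delta$, such that the following holds for all $q\ge1$ and $\varepsilon>0$. Suppose that*
$$k\le\frac d2,\quad nk\ge c_2d,\quad\gamma n\le t+1\le n,\quad0<\eta\le\frac{\min\{1,\varepsilon^2\}}{d^2},\quad\Phi\le\frac{c_1d}{\ln(ek)}.\tag{4}$$

*i) Every $(\varepsilon,\eta,t)$-private, $(D,\delta)$-accurate scheme with $b$ bits per client satisfies*
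$$D\ge c_1\min\Big\{kq,\ \frac{D_0}{\sqrt{\ln(ek)}}\Big\}.$$

*ii) There is an $(\varepsilon,\eta,n-1)$-private scheme with at most $c_2\lambda^2b$ bits per client that is $(D,\delta)$-accurate for $D=\min\{kq,\ c_2\lambda^{3/2}D_0\}$.*

*If $\varepsilon\le1$, both occurrences of $\ln(ek)$ may be replaced by $1$.*

Within the range (4), the three terms of $\Phi$ have the following meaning.

- The term $bd/k$ is the nonprivate value, obtained as $\varepsilon\to\infty$. Naming one nonzero entry reports on about $d/k$ coordinates.
- The term $be^\varepsilon$ limits this gain to $e^\varepsilon$. For $\varepsilon\le1$ we have $\Phi\le eb$, and a scheme that uses only the bound $\|X_i\|\le q\sqrt k$ is nearly optimal.
- The term $b+\varepsilon d/k$ says that only about $\varepsilon$ entries per client can benefit from sparse coding. Further bits are worth no more than they would be for dense vectors.

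For example, take frequency estimation with $k=q=1$ and $\varepsilon=1$. A sufficiently small constant distortion then requires $nb=\Omega(d^2)$ bits under (4). Without privacy, $O(d)$ sampled clients sending $\lceil\log d\rceil$ bits each suffice.

The last condition in (4) stops just short of the point where every client reports on every coordinate. For $\varepsilon\le1$ it allows $b$ up to a constant times $d$, while $O(d\log(nq))$ bits already suffice to mask the uncompressed vector.

## V. Achievable Communication Cost

### A. Masked Sketching

The first scheme ignores sparsity. It samples Kashin coefficients as in [4], [7], and it masks together the clients that sample the same coefficients.

**Lemma 1.** *Let $b\le d$ and $0<\eta\le1/4$. There is an $(\varepsilon,\eta,n-1)$-private scheme with $b\lceil\log(4n)\rceil$ bits per client such that, for all inputs,*
$$\mathbb E\|\hat U-U\|_1^2=O\Big(\frac{kq^2d^2}{nb}\Big(1+\frac{d\ln(1/\eta)}{n\bar\varepsilon}\Big)\Big).$$

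*Proof.* Write $X_i=Ay_i$ with $\|y_i\|_\infty\le\tau:=c_0q\sqrt{k/d}$. Split $[2d]$ into $g=\lceil2d/b\rceil\le4d/b$ parts of size at most $b$. Publicly assign each client to an independent uniform part. For each $j$ in its part, client $i$ draws a sign $z_i(j)\in\{-1,1\}$ with mean $y_i(j)/\tau$.

Apply masking modulo $4n$ within each part. The noise entries $N(j)$ are independent $\mathcal N(0,\sigma^2)$ variables rounded to the nearest integer, where $\sigma^2=32b\ln(1/\eta)/\bar\varepsilon$. Two sign vectors are at distance at most $2\sqrt b$, and rounding commutes with adding an integer. Privacy follows from (1).

Let $S(j)\in[-n,n]$ be the sum of the signs for coordinate $j$. The server takes the representative $\hat S(j)\in[-2n,2n)$ of $S(j)+N(j)$. If $|N(j)|<n$ there is no wraparound, and otherwise the error is at most $3n$. Thus $|\hat S(j)-S(j)|\le3|N(j)|$. Also $\mathbb EN(j)^2\le4\sigma^2$.

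The variable $g\tau S(j)/n$ has mean $\frac1n\sum_iy_i(j)$ and variance at most $g\tau^2/n$. For $\hat U=g\tau A\hat S/n$, we obtain
$$\mathbb E\|\hat U-U\|_1^2\le d\cdot2d\Big(\frac{2g\tau^2}n+\frac{72g^2\tau^2\sigma^2}{n^2}\Big).$$
Substituting $g$, $\tau$, and $\sigma$ completes the proof. ∎

### B. Masked Covering

For larger $\varepsilon$, the noise can itself be sparse. Each client keeps at most one entry from a public window of coordinates, an idea related to the domain splitting in [6]. The noisy sum over a small group remains sparse and can be recovered from masked parity checks.

**Lemma 2.** *Let $k\le d/2$, $nk\ge d$, $\delta\le1/10$, and $0<p\le1/k$. Let $s\in[k]$ satisfy $s\le\varepsilon$, and put $T=\lceil2\ln(6nd^2/\delta)\rceil$. There is an $(\varepsilon,0,n-1)$-private scheme with $O\big(sT(pde^{-\varepsilon/s}+T)\big)$ bits per client that is $(D,\delta)$-accurate for*
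$$D=\frac{24Tq}\delta\sqrt{\frac{dk}{nsp}}.$$

*Proof.* Set
$$\varepsilon'=\varepsilon/s\ge1,\quad\rho=\frac1{e^{\varepsilon'}-1},\quad g=\Big\lceil\frac{de^{-\varepsilon'}}k\Big\rceil,\quad w=\lceil18pde^{-\varepsilon'}\rceil+T,$$
and choose a prime $Q$ with $n+d+T<Q\le2(n+d+T)$. The server averages the outputs of $s$ independent parallel copies of the following scheme.

1. Publicly permute the clients uniformly and cut them into $\lceil n/g\rceil$ groups of size at most $g$. Each group $G$ gets a public window $S_G\subseteq[d]$, which contains each coordinate independently with probability $p$.
2. Client $i\in G$ draws $\tau_i$ uniformly from $[2T]$. If $\tau_i\le T$ and $X_i$ has a $\tau_i$-th nonzero entry in $S_G$, say at $j$, the client sets $y_i$ to the unit vector $e_j$ with probability $X_i(j)/q$. In all other cases $y_i=0$.
3. The noise $N_G$ is supported on $S_G$. Its entries there are independent, with $\Pr(N_G(j)=u)=(1-\rho)\rho^u$ for $u\ge0$. By masking, the server obtains $2w$ parity checks of $\sum_{i\in G}y_i+N_G$ over $\mathbb F_Q$, and it decodes this vector.
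4. The output is
$$\hat U(j)=\frac{2Tq}{np}\sum_{G:\,j\in S_G}\Big(\sum_{i\in G}y_i(j)+N_G(j)-\frac\rho{1-\rho}\Big).$$

We first check privacy. Fix the public coins, and let $\mu$ be the law of $N_G$. Then $\mu(o-e_j)\le\mu(o)/\rho$ for $j\in S_G$. Since $\Pr(y_i=0)\ge1/2$, every input satisfies
$$\tfrac12\mu(o)\le\Pr(y_i+N_G=o)\le\tfrac12(1+1/\rho)\mu(o).$$
The ratio of these bounds is $e^{\varepsilon'}$. The $s$ copies together are therefore $(\varepsilon,0,n-1)$-private.

Next, note that $T\ge6$ and $\rho\le1.6e^{-\varepsilon'}\le0.6$. A client has on average at most $pk\le1$ nonzero entries in its window. The expected number of coordinates of $S_G$ at which $N_G$ or some input in $G$ is nonzero is at most
$$p(gk+d\rho)\le3pde^{-\varepsilon'}+1\le w/6 .$$
By the Chernoff and union bounds, the following hold in all copies except with probability $3nd^2(0.6)^T\le\delta/2$: each client has at most $T$ nonzero entries in its window, each noisy sum is $w$-sparse, and each noise entry is at most $T$. On this event, all noisy sums are decoded correctly as integer vectors.

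To bound the error, consider an ideal estimator that uses the exact noisy sums and modifies step 2. Every nonzero entry whose rank in the window is congruent to $\tau_i$ modulo $2T$ is now reported, with probability $X_i(j)/q$. The two estimators can be coupled to agree on the event above.

In the ideal estimator, the reports of different clients are independent given the public coins, and $\mathbb Ey_i(j)=X_i(j)/(2Tq)$ for $j\in S_G$. The estimator is thus unbiased given the grouping. Two clients share a group with probability at most $(g-1)/(n-1)\le2d/(nk)$. A noise entry has variance $\rho/(1-\rho)^2\le10e^{-\varepsilon'}$, and $\lceil n/g\rceil e^{-\varepsilon'}\le2nk/d$. Put $n_j=\sum_iX_i(j)/q$. Summing second moments over the groups gives, for one copy,
$$\mathrm{Var}\Big(\frac nq\hat U(j)\Big)\le\frac1p\Big(2Tn_j+\frac{2d}{nk}n_j^2+80T^2\frac{nk}d\Big).$$
Since $\sum_jn_j\le nk$, the square roots of these bounds sum to at most $12T\sqrt{dnk/p}$. Averaging the copies divides this by $\sqrt s$. By Markov's inequality, the ideal error exceeds $D$ with probability at most $\delta/2$. ∎

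### C. Choosing Between the Two Schemes

*Proof of Theorem 1 ii).* We may assume $c_1\le1\le c_2$, so that $b\le\Phi\le d$. If $\Phi\le3b$, the claim follows from Lemma 1 and Markov's inequality.

Suppose that $\Phi>3b$. Then $\varepsilon>1$, and $\Phi\le b+\varepsilon d/k$ gives $\Phi\le3\varepsilon d/(2k)$. With $u=\min\{b,\varepsilon,k\}$, we thus have $\Phi\le3ud/(2k)$. Apply Lemma 2 with
$$s=\max\Big\{1,\Big\lfloor\frac u{\ln(ed)}\Big\rfloor\Big\},\qquad p=\min\Big\{\frac1k,\frac{be^{\varepsilon/s}}{sd}\Big\}.$$
Since $s\le b$, the message length is $O(bT^2)$. If $s=1$, then $be^{\varepsilon/s}\ge\Phi$ by definition. If $s\ge2$, then $e^{\varepsilon/s}\ge d\ge\Phi$. As $s\ge u/(2\ln(ed))$, we get
$$spd=\min\{sd/k,\ be^{\varepsilon/s}\}\ge\frac{\Phi}{3\ln(ed)}.$$
The distortion is therefore $O(\lambda^{3/2}D_0)$. In either case, the server outputs $0$ instead if the bound exceeds $kq$. ∎

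## VI. Converse Using Fisher Information

Throughout this section, $k\le d/2$, $\delta\le1/10$, and $\eta\le\min\{1,\varepsilon^2\}/d^2$.

### A. A Family of Sparse Priors

Let $h=\lfloor d/(2k)\rfloor$ and $m=kh$, so that $d/4\le m\le d/2$. Arrange the coordinate pairs $\{2j-1,2j\}$, $j\in[m]$, into $k$ blocks of $h$ pairs. Put
$$\alpha=\frac D{kq},\qquad a=20\big(\alpha+\sqrt{h/n}\big),$$
and assume for now that $a\le10^{-4}$.

For $\theta\in[-a,a]^m$, define $P_\theta$ as follows. In each block, independently select a uniform pair $j$. Place the value $q$ at coordinate $2j-1$ with probability $(1+\theta(j))/2$, and at coordinate $2j$ otherwise. All other entries are zero. We draw $\theta$ uniformly from $[-a,a]^m$ and then draw $X_1,\ldots,X_n$ independently from $P_\theta$.

Write $y_j(x)=(x(2j-1)-x(2j))/q$, and define
$$\omega(j)=\frac{a^2-\theta(j)^2}2,\qquad\kappa=\frac{a^2}{\sqrt{3h}},\qquad Z_\theta(x)(j)=\frac{\omega(j)}\kappa\cdot\frac{y_j(x)}{1+\theta(j)y_j(x)}.$$
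The last fraction is the score $\partial\ln P_\theta(x)/\partial\theta(j)$. The scores are centered and uncorrelated, with variances $1/(h(1-\theta(j)^2))\le4/(3h)$. Hence $Z_\theta$ has mean zero and covariance at most the identity. Each of its blocks has at most one nonzero entry, of magnitude at most $\sqrt{3h}$.

Let $V_0=(K_0,M_1,\ldots,M_n)$. Let $Y_s=\sqrt s\,\theta+N$ with independent standard Gaussian $N$, and put
$$\phi_s=\mathbb E[\theta\mid V_0,Y_s],\qquad G_s=\mathbb E\|\phi_s\|^2\ge G_0 .$$
The identity in the next lemma is a form of the fingerprinting, or score, argument [20], [21].

**Lemma 3.** *Every $(D,\delta)$-accurate scheme satisfies $G_0\ge a^2m/25$. Moreover, for $s\ge0$,*
$$G_s=\kappa\sum_{i=1}^n\mathbb E\langle\phi_s,Z_\theta(X_i)\rangle+\sqrt s\,\mathbb E\langle\phi_s,\omega\odot N\rangle.\tag{5}$$

*Proof.* Let $\hat\theta(j)=hy_j(\hat U)$ and $\bar\theta(j)=hy_j(U)$. Given $\theta$, the variable $\bar\theta(j)$ has mean $\theta(j)$ and variance at most $h/n$. When the scheme succeeds, $\|\hat\theta-\bar\theta\|_1\le\alpha m$.

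Let $v\in\{-1,1\}^m$ be a sign vector of $\hat\theta$. Then $v(j)\theta(j)\ge|\theta(j)|-2\min\{a,|\hat\theta(j)-\theta(j)|\}$, so
$$\sqrt{mG_0}\ge\mathbb E\langle v,\theta\rangle\ge\frac{am}2-2m\big(\alpha+\sqrt{h/n}\big)-2am\delta\ge\frac{am}5 .$$

For (5), note that $G_s=\mathbb E\langle\phi_s,\theta\rangle$. Integration by parts gives $\mathbb E[\theta(j)F(\theta)]=\mathbb E[\omega(j)\partial_jF(\theta)]$ for smooth $F$. Apply this to $F(\theta)=\mathbb E[\phi_s(j)\mid\theta]$. The keys do not depend on $\theta$, and the score of $Y_s$ is $\sqrt sN$. Summing over $j$ gives (5). ∎

### B. Short Messages That Expose Few Entries

We first consider one client in a general setting. Let $X=(X^1,\ldots,X^k)$ have independent components, where $X^l$ has a positive distribution $P_l$ on a finite set. Let $Z=(Z^1,\ldots,Z^k)$, where $Z^l$ is a vector-valued function of $X^l$ with mean zero, covariance at most the identity, and $\|Z^l\|^2\le\beta$.

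Let $R$ be a random map from inputs to $\{0,1\}^b$ and let $W$ be side information, with $(R,W)$ independent of $X$. An observer sees $V=(W,R(X))$. Define
$$r_l(x,v)=\frac{\Pr(X^l=x\mid V=v)}{P_l(x)}.$$
For a threshold $L\ge e^2$, call component $l$ *exposed* if $r_l(X^l,V)>L$. Let $\nu$ be the expected number of exposed components, and put
$$\Gamma=Lb+\beta\nu\ln(ek/\nu),$$
where the second term is zero if $\nu=0$.

**Lemma 4.** *For every square-integrable vector-valued function $g$,*
$$\big(\mathbb E\langle g(V),Z\rangle\big)^2\le10\,\Gamma\Delta^2,\qquad\text{where }\ \Delta^2=\mathbb E\big\|g(V)-\mathbb E[g(V)\mid R,W]\big\|^2 .$$

The proof repeatedly redraws the encoder from its posterior and feeds it a fresh input. This produces a streaming algorithm whose memory is the current message. Its limited memory bounds the total information it retains about past inputs, as in streaming lower bounds such as [22]. A different reduction from distributed privacy to streaming appears in [23]. The last step is the Dirichlet form duality familiar from [24].

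*Proof.* **Step 1: Removing the exposed part.** Let $E\in\{0,1\}^k$ indicate the exposed components. It is a function of $(R,W,X)$. Let $\mathcal G_l=\sigma(R,W,E,X^1,\ldots,X^{l-1})$, and let $\pi_l$ be the conditional law of $X^l$ given $\mathcal G_l$. The chain rule and the concavity of binary entropy give
$$\sum_l\mathbb E\,\mathrm{KL}(\pi_l\|P_l)=I(X;E\mid R,W)\le H(E)\le\nu\ln(ek/\nu).\tag{6}$$
Define a $\mathcal G_l$-measurable set $S_l$ as follows. It is empty if component $l$ is exposed, and it is $\{x:\pi_l(x)\le LP_l(x)\}$ otherwise. Put
$$\xi^l=Z^l\mathbf 1(X^l\in S_l)-\mathbb E\big[Z^l\mathbf 1(X^l\in S_l)\mid\mathcal G_l\big],\qquad\zeta=Z-\xi .$$
Then $\zeta^l$ is the orthogonal sum of $\mathbb E[Z^l\mid\mathcal G_l]$ and the conditionally centered version of $Z^l\mathbf 1(X^l\notin S_l)$. By Pinsker's inequality,
$$\mathbb E\|\zeta^l\|^2\le2\beta\,\mathbb E\,\mathrm{KL}(\pi_l\|P_l)+\beta\Pr(X^l\notin S_l).$$
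The second inequality in (3) gives $\Pr(X^l\notin S_l)\le\Pr(E(l)=1)+\mathbb E\,\mathrm{KL}(\pi_l\|P_l)$. Thus $\mathbb E\|\zeta\|^2\le4\beta\nu\ln(ek/\nu)$ by (6). Since $\mathbb E[\zeta\mid R,W]=0$,
$$|\mathbb E\langle g(V),\zeta\rangle|\le2\Delta\sqrt{\beta\nu\ln(ek/\nu)}.\tag{7}$$

**Step 2: The stream.** Start with $(R_1,W)$ distributed as $(R,W)$. At time $j\ge1$, draw a fresh copy $\tilde X_j$ of $X$ and put $V_j=(W,R_j(\tilde X_j))$. Then draw $R_{j+1}$ from the law of $R$ given $V=V_j$, using fresh randomness.

By induction, each $(R_j,W,\tilde X_j)$ is distributed as $(R,W,X)$. Let $E_j$ and $\xi_j$ be the corresponding copies of $E$ and $\xi$. The sequence $(V_j)_{j\ge1}$ is a stationary Markov chain with transition operator
$$\mathsf PF(v)=\mathbb E\big[\mathbb E[F(V)\mid R,W]\ \big|\ V=v\big].$$
Write $(F,F')_*=\mathbb E\langle F(V),F'(V)\rangle$, with norm $\|\cdot\|_*$. The operator $\mathsf P$ is a self-adjoint contraction, and $(g,(\mathrm{Id}-\mathsf P)g)_*=\Delta^2$.

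Let $u(v)=\mathbb E[\xi\mid V=v]$ and fix a horizon $T$. For $j\le T$, the variables $(R_j,\tilde X_j)$ and $V_T$ are independent given $V_j$. Together with reversibility, this gives
$$\mathbb E[\xi_j\mid V_T]=\mathsf P^{T-j}u(V_T).\tag{8}$$

**Step 3: The memory bound.** Let $\mathcal H_{j,l}$ be generated by $W$, all encoders and inputs before time $j$, and $R_j,E_j,\tilde X_j^1,\ldots,\tilde X_j^{l-1}$. These $\sigma$-fields increase in lexicographic order, and $\tilde X_j^l$ is measurable with respect to the next one. Hence
$$\sum_{j\le T}\sum_lI(\tilde X_j^l;V_T\mid\mathcal H_{j,l})\le H(V_T\mid W)\le b\ln2.\tag{9}$$

Fix $j$ and $l$. Let $S$ and $\pi$ be the copies of $S_l$ and $\pi_l$ at time $j$. Then $\pi$ is the law of $\tilde X_j^l$ given $\mathcal H_{j,l}$. Let $\pi'$ be its law given $\mathcal H_{j,l}$ and $V_T$, and put
$$\mu(x)=\mathbb E[\mathbf 1(x\in S)\pi(x)\mid V_T],\qquad\mu'(x)=\mathbb E[\mathbf 1(x\in S)\pi'(x)\mid V_T].$$
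Then $\mathbb E[\xi_j^l\mid V_T]=\sum_xZ^l(x)(\mu'(x)-\mu(x))$.

We have $\mu\le LP_l$ by the definition of $S$. The same bound holds for $\mu'$, because conditioning on $V_j$ gives
$$\mu'(x)\le\Pr\big(\tilde X_j^l=x,\ r_l(x,V_j)\le L\mid V_T\big)=P_l(x)\,\mathbb E\big[r_l(x,V_j)\mathbf 1(r_l(x,V_j)\le L)\mid V_T\big].$$
Therefore
$$
\begin{aligned}
\big\|\mathbb E[\xi_j^l\mid V_T]\big\|^2
&\overset{(a)}\le\sum_x\frac{(\mu'(x)-\mu(x))^2}{P_l(x)}
\le4L\sum_x\Big(\sqrt{\mu'(x)}-\sqrt{\mu(x)}\Big)^2\\
&\overset{(b)}\le4L\,\mathbb E\Big[\sum_x\big(\sqrt{\pi'(x)}-\sqrt{\pi(x)}\big)^2\ \Big|\ V_T\Big]
\overset{(c)}\le4L\,\mathbb E\big[\mathrm{KL}(\pi'\|\pi)\mid V_T\big].
\end{aligned}
$$
Here (a) uses Cauchy–Schwarz and the covariance bound, (b) uses the joint convexity of $(\sqrt y-\sqrt z)^2$, and (c) is the standard comparison of Hellinger distance with divergence. Take expectations, sum over $j$ and $l$, and apply (8) and (9). Letting $T\to\infty$, we get
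$$\sum_{j\ge0}\|\mathsf P^ju\|_*^2\le4Lb\ln2\le3Lb.\tag{10}$$

**Step 4: Duality.** Let $u_T=\sum_{j<T}\mathsf P^{2j}u$, so that $(\mathrm{Id}-\mathsf P^2)u_T=u-\mathsf P^{2T}u$. By (10),
$$(u_T,(\mathrm{Id}-\mathsf P^2)u_T)_*=\sum_{j<T}\big(\|\mathsf P^ju\|_*^2-\|\mathsf P^{j+T}u\|_*^2\big)\le3Lb .$$
Also $0\preceq\mathrm{Id}-\mathsf P^2\preceq2(\mathrm{Id}-\mathsf P)$. Cauchy–Schwarz for the form defined by $\mathrm{Id}-\mathsf P^2$ now gives
$$(g,u-\mathsf P^{2T}u)_*^2\le6Lb\,\Delta^2 .$$
Since $\mathsf P^{2T}u\to0$ by (10), we obtain $|\mathbb E\langle g(V),\xi\rangle|\le\Delta\sqrt{6Lb}$. Add (7) and use $(\sqrt{6y}+2\sqrt z)^2\le10(y+z)$ to finish the proof. ∎

The next lemma supplies the bounds on exposure.

**Lemma 5.** *Let $X\sim P_\theta$ have blocks $X^1,\ldots,X^k$, and let $V$ be the output of an $(\varepsilon,\eta)$-private channel with input $X$. Then*
$$\Pr\big(r_l(X^l,V)>2e^\varepsilon\big)\le2\eta\quad\text{for each }l,\qquad\sum_lI(X^l;V)\le11\bar\varepsilon .$$

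*Proof.* Let $\mu$ be the law of $V$, let $\mu_x$ be its law given $X=x$, and put $r=d\mu_x/d\mu$. Since $\mu$ is a mixture of output laws, $\mu_x$ and $\mu$ are indistinguishable. Thus
$$\int(r-e^\varepsilon)^+d\mu\le\eta,\qquad\int(e^{-\varepsilon}-r)^+d\mu\le\eta .$$
The first inequality implies $\mu_x(r>2e^\varepsilon)\le2\eta$. The same reasoning applies when we condition only on $X^l$, which proves the first claim.

By independence, $\sum_lI(X^l;V)\le I(X;V)$. Also $r\le1/P_\theta(x)\le(4h)^k\le e^d$. If $\varepsilon\ge1$, then
$$I(X;V)\le\varepsilon+\ln2+2\eta d\le3\varepsilon .$$
If $\varepsilon<1$, the region $r>2e$ contributes at most $2\eta d$ to $\int f(r)\,d\mu$. Elsewhere,
$$f(r)\le(r-1)^2\le2(e^\varepsilon-1)^2+11(r-e^\varepsilon)^++2(e^{-\varepsilon}-r)^+ .$$
Hence $I(X;V)\le6\varepsilon^2+13\eta+2\eta d\le11\varepsilon^2$. ∎

We now pass from one client to all of them. For independent copies $X_1,\ldots,X_n$ of $X$, define
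$$J=\mathbb E\Big\|\mathbb E\Big[\sum_iZ(X_i)\ \Big|\ V_0\Big]\Big\|^2 .$$
When $Z$ is a score, $J$ is the trace of the server's Fisher information matrix.

**Theorem 2.** *Consider an $(\varepsilon,\eta,t)$-private scheme with $b$ bits per client, and let $\chi=\lceil n/(t+1)\rceil$.*

*i) If $\eta=0$, then $J\le10e^{2+\varepsilon}\chi nb$ for every finite input alphabet, every input distribution, and every centered $Z$ with covariance at most the identity.*

*ii) For $X\sim P_\theta$ and $Z=Z_\theta$, we have $J=O(\chi n\Phi\ln(ek))$ with an absolute implied constant. If $\varepsilon\le1$, the factor $\ln(ek)$ may be omitted.*

*Proof.* Let $\phi=\mathbb E[\sum_iZ(X_i)\mid V_0]$, so that $J=\mathbb E\|\phi\|^2=\sum_i\mathbb E\langle\phi,Z(X_i)\rangle$. Partition the clients into $\chi$ sets of size at most $t+1$. For such a set $B$ and $i\in B$, take
$$R=\mathcal E_i(\cdot,K_i),\qquad W=\big(K_0,\ (K_j)_{j\in B\setminus\{i\}},\ (M_j)_{j\notin B}\big).$$
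The pair $(R,W)$ is independent of $X_i$. The variable $V=(W,M_i)$ is part of the view of $B\setminus\{i\}$, so the channel $X_i\mapsto V$ is $(\varepsilon,\eta)$-private.

Let $\mathcal F_B=\sigma(K,(X_j)_{j\notin B})$. The conditional expectation $\mathbb E[\phi\mid\mathcal F_B,X_i]$ is a function $g_i(V)$, because the keys in $W$ suffice to average over the inputs in $B\setminus\{i\}$. For this function, the quantity $\Delta^2$ of Lemma 4 is
$$\Delta_i^2=\mathbb E\big\|\mathbb E[\phi\mid\mathcal F_B,X_i]-\mathbb E[\phi\mid\mathcal F_B]\big\|^2 .$$
The inputs in $B$ are independent given $\mathcal F_B$. The differences inside the norm are therefore projections of $\phi$ onto mutually orthogonal subspaces, and $\sum_{i\in B}\Delta_i^2\le J$.

If $\Gamma\le\Gamma^*$ for every client, Lemma 4 and Cauchy–Schwarz give $J\le\sqrt{10\Gamma^*n\chi J}$. That is,
$$J\le10\chi n\Gamma^*.$$

For i), treat the input as one component and take $L=e^{2+\varepsilon}$. Then $\nu=0$.

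For ii), we have $\beta=3h$ and use three thresholds. Note that $\nu\ln(ek/\nu)$ increases on $[0,k]$.

- For $L=e^{2+\varepsilon}$, Lemma 5 gives $\nu\le2k\eta$. Since $\eta\le d^{-2}$, we get $\Gamma\le e^{2+\varepsilon}b+3$.
- For $L=8h$, we have $\nu=0$ because $r_l\le4h$. Thus $\Gamma=8hb$.
- For $L=e^2$ and $\varepsilon\ge1$, (3) and Lemma 5 give $\nu\le11\varepsilon$. Thus $\Gamma\le e^2b+33h\varepsilon\ln(ek)$.

Since $h\le d/k$, the best of these bounds is $O(\Phi\ln(ek))$ when $\varepsilon\ge1$. When $\varepsilon\le1$, the first bound is $O(b)=O(\Phi)$. ∎

### C. The Regime of Few Clients

It remains to account for the term $d/(n\bar\varepsilon)$. This part does not use collusion.

**Lemma 6.** *If $n\bar\varepsilon\le d$, then every $(\varepsilon,\eta,0)$-private, $(D,\delta)$-accurate scheme with $b$ bits per client satisfies*
$$a^2=\Omega\Big(\frac{m^2h}{n^2\bar\varepsilon b}\Big).$$

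*Proof.* Let $V_{-i}$ be $V_0$ without $M_i$, and put $\psi_{s,i}=\phi_s-\mathbb E[\theta\mid V_{-i},Y_s]$. Applying (2) twice gives, for every $\tau>0$,
$$\frac12\int_0^\tau\mathbb E\|\psi_{s,i}\|^2ds=I(\theta;Y_\tau\mid V_{-i})-I(\theta;Y_\tau\mid V_0)=I(M_i;Y_\tau\mid V_{-i})\le b\ln2.\tag{11}$$
Given $\theta$, the input $X_i$ is independent of $(V_{-i},Y_s)$. Hence
$$\mathbb E\langle\phi_s,Z_\theta(X_i)\rangle=\mathbb E\big\langle\psi_{s,i},\ \mathbb E[Z_\theta(X_i)\mid\theta,V_0]\big\rangle .$$
For fixed $\theta$, block $l$ of the last conditional expectation is $\sum_xP_l(x)Z^l(x)(r_l(x,V_0)-1)$. Split
$$r_l-1=(\min\{r_l,e^2\}-1)+(r_l-e^2)^+ .$$
Now sum over the blocks, using (3) and Lemma 5. The first part gives a vector with expected squared Euclidean norm at most $22e^2\bar\varepsilon$. The second gives a vector with expected $\ell_1$ norm at most $11\bar\varepsilon\sqrt{3h}$. Since $\|\psi_{s,i}\|_\infty\le2a$,
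$$\kappa\,\mathbb E\langle\phi_s,Z_\theta(X_i)\rangle\le13\kappa\sqrt{\bar\varepsilon\,\mathbb E\|\psi_{s,i}\|^2}+22a^3\bar\varepsilon .$$
Summed over $i$, the last term is at most $22a^3d\le88a^3m\le G_0/4$, because $a\le10^{-4}$.

Take $\tau=G_0/(a^4m)$. For $s\le\tau$, the last term of (5) is at most $\frac12a^2\sqrt{smG_s}\le G_s/2$. Thus (5) gives
$$\frac{G_0}4\le13\kappa\sum_i\sqrt{\bar\varepsilon\,\mathbb E\|\psi_{s,i}\|^2}.$$
Square this inequality, apply Cauchy–Schwarz, and average over $s\in[0,\tau]$ using (11). The result is $G_0^2=O(\kappa^2\bar\varepsilon n^2b/\tau)$, or equivalently $G_0^3=O(\bar\varepsilon n^2ba^8m/h)$. The lemma follows from $G_0\ge a^2m/25$. ∎

### D. Completing the Converse

*Proof of Theorem 1 i).* Let $\Lambda=1$ if $\varepsilon\le1$, and $\Lambda=\ln(ek)$ otherwise. The implied constants below depend only on $\gamma$.

If $D\ge c_1kq$, there is nothing to prove. Otherwise $\alpha<c_1$, and $h/n\le1/(2c_2)$ by (4). Taking $c_1$ small and $c_2$ large ensures $a\le10^{-4}$.

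Apply (5) with $s=0$, condition on $\theta$, and use Cauchy–Schwarz and Theorem 2. Since $\chi\le\lceil1/\gamma\rceil$, this gives $G_0=O(\kappa^2n\Phi\Lambda)$. By Lemma 3,
$$a^2=\Omega\Big(\frac{mh}{n\Phi\Lambda}\Big).\tag{12}$$
We have $\Phi\Lambda\le4c_1m$. For small $c_1$, (12) therefore implies $a\ge40\sqrt{h/n}$, and so $\alpha\ge a/40$.

If $n\bar\varepsilon>d$, we use (12). If $n\bar\varepsilon\le d$, we use Lemma 6 and $b\le\Phi$. Since $m\ge d/4$ and $h\ge d/(4k)$, both cases give
$$\alpha^2=\Omega\Big(\frac{d^2}{nk\Phi\Lambda}\Big(1+\frac d{n\bar\varepsilon}\Big)\Big).$$
Multiplying by $(kq)^2$ yields $D=\Omega(D_0/\sqrt\Lambda)$. ∎

## VII. Conclusion and Discussion

Under the conditions (4), we determined the tradeoff among communication, privacy, and accuracy for one-round sparse aggregation up to logarithmic factors. In this model, the result answers the question of [1] on how covering and sketching interact with privacy. For $\varepsilon\le1$, no use of the support improves substantially on masked sketching. For larger $\varepsilon$, covering becomes useful again, and a bit can be worth up to $\min\{e^\varepsilon,d/k\}$ coordinates.

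Theorem 2 i) does not depend on the dimension or on the tails of the score. It may therefore be useful for other private estimation problems with correlated keys.

Several questions remain. The converse uses collusion to separate the contributions of the clients in Theorem 2, and we do not know whether its bound for a constant fraction of colluders also holds against the server alone. The converse covers pure differential privacy, but the masked sketching scheme needs $\eta>0$. The logarithmic gaps and the range of $\Phi$ excluded by (4) are also open. Finally, our lower bounds make no claim about interactive protocols or computationally bounded servers.
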